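# The Sample Complexity of Multi-Step Q-Functions and the Benefit of Replanning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step Q-functions score whole action sequences and can be pre-trained without reward labels. We determine how much offline data they require in finite discounted MDPs, given independent transitions with full state-action coverage and a reward that is known at test time. Let $\Gamma=1/(1-\gamma)$, let $A$ be the number of actions, and count samples at the least-covered pair. Up to logarithmic factors:

- Estimating the $\tau$-step Q-function uniformly to accuracy $\epsilon$ takes $(\Gamma^3+\Gamma^2\min\{\tau,\Gamma\}^2\log A)/\epsilon^2$ samples. The usual cubic rate lasts until $\tau\approx\sqrt\Gamma$ and becomes quartic for long plans.
- Learning the best policy that executes $\tau$ actions at a time takes $\Gamma^3\tau\log A/\epsilon^2$ samples, for $4\le\tau\le\Gamma/16$ and $\epsilon\le1$.
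- Exact model-predictive control with the plug-in Q-function matches the best open-loop plan using $\Gamma^3/\epsilon^2$ samples, for $\epsilon\le1$. Every learner that executes full-horizon plans to the end needs $\Gamma^4/\epsilon^2$.

The lower bounds hold for all algorithms. They use stochastic transitions, $\Gamma\ge64$, $A\ge3$, $\tau\ge2$, a sufficiently small $\epsilon/\Gamma$, and order $\min\{\tau,\Gamma\}\log A$ states.

## 1 Introduction

An agent that is to solve many tasks in one environment needs a summary of the dynamics that does not depend on the task. Chen, Zhu, Agrawal, Zhang and Gupta [1] propose such a summary in their method RaMP. For each state and each sequence of actions, RaMP predicts the discounted sum of a collection of random features. This *Q-basis* is recombined into a multi-step Q-function when a reward arrives, and actions are chosen by model-predictive control (MPC).

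The analysis in [1] uses $\tilde\Theta(\Gamma^4/\epsilon^4)$ transitions, with coverage treated as a constant. That budget comes from fitting the reward, while expectations over the dynamics are taken to be exact. The cost of learning the Q-basis itself is left open. Since ordinary Q-functions can be learned at the rate $\Gamma^3/\epsilon^2$ [2], it is natural to ask: *can a multi-step Q-function be learned as cheaply as an ordinary one?*

We show that it cannot. For full-horizon plans the minimax rate is $\Gamma^4\log A/\epsilon^2$, provided there are at least three actions and order $\Gamma\log A$ states. For this stage of RaMP, the dependence on $\epsilon$ in the budget of [1] can therefore be reduced to $\epsilon^{-2}$, but the exponent of the horizon cannot be reduced. The obstruction is present for a single known reward.

This raises a second question: *must a controller built on such a Q-function pay the same price?* The policy-improvement theorem of [1] executes a whole plan, whereas their algorithm replans after each action. We show that these two choices have different sample complexities. Committing to $\tau$ actions at a time multiplies the cubic rate by $\tau$, for $\tau$ up to order $\Gamma$ and $\epsilon\le1$. Replanning at every step matches the best open-loop plan at the cubic rate, even at sample sizes where no estimate of the Q-function can be uniformly accurate.

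The main idea of the lower bounds is that a sequence of actions can give different answers to different successor states without observing any of them. The main idea of the control upper bounds is to analyze the *value* of the best plan, which is stable under a change of one sample even though the plan is not.

### 1.1 Related Work

The cubic rate for closed-loop problems was established by Azar, Munos and Kappen [2], and for plug-in policies by Agarwal, Kakade and Yang [3]. We use their total-variance reasoning, in a self-bounding form of the kind found in [4]. The leave-one-out argument of [3] summarizes a state by one scalar. An open-loop plan enters a state with one of exponentially many continuations, so we use uniform stability instead [5, 6].

The closest lower bounds are those for evaluating all closed-loop policies, by Yin and Wang [7], and for optimizing all rewards, by Jin et al. [8]. Both force the learner to estimate a whole next-state distribution, by letting the policy or the reward vary across successor states. We borrow that reduction. Our construction achieves it with a fixed reward and with plans that never see the successor state.

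Open-loop planning has been studied without a finite-state assumption, where the rates are governed by the size of the planning tree [9]. Multi-step critics and policies also appear under the name *action chunking*. Li, Park and Levine [10] characterize their population-level bias and study closed-loop execution. Our results concern sampling error. With a known model, it is classical that replanning does at least as well as the best open-loop plan [11].

## 2 Preliminaries

**Model.** The MDP has $S$ states, $A\ge2$ actions, transition kernel $P$ and discount $\gamma\in[1/2,1)$. Rewards $r(s,a)$ lie in $[-1,1]$. Time starts at $0$, and $V_\pi$ is the discounted value of a policy $\pi$. The symbols $c,C$ denote positive absolute constants.

**Multi-step Q-functions.** Put $\mathcal B_aU(s)=r(s,a)+\gamma P_{s,a}U$. For a *word* $b=(b_0,\dots,b_{j-1})$ of actions, put $\mathcal B_b=\mathcal B_{b_0}\cdots\mathcal B_{b_{j-1}}$. Following [1], define
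$$Q_\pi(s,b)=\mathcal B_bV_\pi(s)\quad(b\in\mathcal A^\tau),\qquad Q^H(s,b)=\mathcal B_b0(s)\quad(b\in\mathcal A^H).$$
We allow $\tau=\infty$, in which case $\pi$ plays no role and we write $Q(s,b)$. It differs from its truncation $Q^H$ by at most $\gamma^H\Gamma$. The best open-loop value is $W(s)=\max_{b\in\mathcal A^\infty}Q(s,b)$.

For a feature map $\phi$ into the unit ball of a Hilbert space, the *Q-basis* $\Psi_\pi(s,b)$ is defined like $Q_\pi(s,b)$ with $\phi$ in place of $r$. This covers $K$ bounded random features scaled by $K^{-1/2}$, and also their kernel limit. An error of $\epsilon$ in $\Psi_\pi$ gives error at most $\epsilon$ simultaneously for all rewards $\langle w,\phi\rangle$ with $\|w\|\le1$.

A *$\tau$-step policy* chooses a word in $\mathcal A^\tau$ at times $0,\tau,2\tau,\dots$ and executes it. Its choice may be random and may depend on the history. The optimal value $V_\tau^*$ is the fixed point of $U\mapsto\max_{b\in\mathcal A^\tau}\mathcal B_bU$, and the greedy map $\mathcal S\to\mathcal A^\tau$ attains it.

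**Problem setup.** The data are $n$ independent triples $(s,a,s')$ with $(s,a)\sim\rho$ and $s'\sim P_{s,a}$. This is the sampling model used in the proof of [1]. Write
$$m=n\min_{s,a}\rho(s,a)>0,\qquad \bar\tau=\min\{\tau,\Gamma\},\qquad \iota=\log(\Gamma SA/\delta),\quad 0<\delta\le\tfrac14 .$$
Rewards, features and continuation policies are fixed independently of the data. A hat denotes a quantity computed under the empirical kernel $\hat P$, which is chosen arbitrarily at unobserved pairs.

## 3 Learning and Planning with Multi-Step Q-Functions

### 3.1 Key Idea: Addressing Successor States by Time

Consider a hub state that leaks slowly into a family of delay lines while the agent waits. Once the agent stops waiting, a state in position $i$ reads the $i$-th subsequent action and pays off according to one bit of it. A message of $\ell$ actions thus gives separate answers to about $\ell\log A$ groups of successor states.

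To find a good message, the learner must estimate a distribution with that many degrees of freedom. If the leak has rate about $1/\ell$, only one sample in $\ell$ is informative. These two factors produce the term $\tau^2\log A$.

A $\tau$-step policy could avoid the difficulty by ending its word just before the message and looking at the state. Our second construction prevents this. It adds a coin that must be answered correctly, so the one observation per word has to be spent on the coin.

### 3.2 Offline Training and Online Planning

The upper bounds use the plug-in Q-basis $\hat\Psi_\pi$, which needs no reward labels. Given a reward, we consider two controllers:

- $\hat\pi_\tau:\mathcal S\to\mathcal A^\tau$ is greedy for $\hat V^*_\tau$ under $\hat P$.
- $\hat\pi_{\rm MPC}$ plays, in each state $s$, the first action of a maximizer of $\hat Q^H(s,\cdot)$.

### 3.3 Theoretical Results

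We give an abridged statement here. Appendix A contains the formal statements and proofs.

**Theorem (Informal).** *Suppose $\Gamma\ge64$, $A\ge3$, $S\ge\Gamma\log_2A+6$ and $\epsilon\le\min\{1,c\Gamma\}$. Up to logarithmic factors, the smallest $m$ that permits accuracy $\epsilon$ with probability $3/4$ is as follows.*

| Task | Samples $m$ |
|---|---|
| Estimate or maximize the $\tau$-step Q-function, $\tau\ge2$ | $(\Gamma^3+\Gamma^2\bar\tau^2\log A)/\epsilon^2$ |
| Match $V^*_\tau$ with a $\tau$-step policy, $4\le\tau\le\Gamma/16$ | $\Gamma^3\tau\log A/\epsilon^2$ |
| Match $W$ with an $H$-step policy, $H\ge C\Gamma\log(\Gamma/\epsilon)$ | $\Gamma^4\log A/\epsilon^2$ |
| Match $W$ with any policy (attained by $\hat\pi_{\rm MPC}$ with the same $H$) | $\Gamma^3/\epsilon^2$ |

The first rate is tight up to an absolute constant when $\bar\tau^2\log A\ge\Gamma\iota$. The upper bound in the third row follows from the first row with $\tau=\infty$, by starting with the first $H$ actions of an estimated best plan. The last two rows can therefore be attained with the same learned Q-function, and they differ only in how often the agent replans.

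## 4 Discussion

Conditioning a Q-function on a long action sequence removes its dependence on a policy, but costs one extra factor of the horizon in data. Replanning recovers this factor for control.

Three limitations remain. First, the upper bounds use the plug-in estimator and exact maximization. They do not cover Monte Carlo regression or random shooting, although the lower bounds do. Second, the lower bounds need stochastic dynamics, whereas the experiments in [1] are deterministic. Little randomness is needed: the quartic example has one random transition, which leaves its state with probability $O(1-\gamma)$. Third, the control upper bounds have a second term that dominates when $\epsilon\gg1$, and we do not know whether it is necessary.

# Supplementary Materials

## A Detailed Theoretical Results

### A.1 Formal Statement

In every lower bound we assume $\Gamma\ge64$, $A\ge3$ and $0<\epsilon\le c\Gamma$. The distribution $\rho$ is arbitrary, and $(h,a^\circ)$ denotes a pair of least mass.

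We say that a task *requires* $m\ge m_0$ if there is an instance, consisting of a finite family of kernels together with a reward and a continuation policy where relevant, on which every algorithm that succeeds with probability at least $3/4$ for each kernel has $m\ge m_0$. The algorithm may know everything except which kernel is true.

**Theorem 1 (Multi-step Q-functions).** *Let $\tau\in\{1,2,\dots\}\cup\{\infty\}$.*

*(a) For any $\phi$ and any stationary $\pi$, with probability at least $1-\delta$,*
$$\sup_{s,\;b\in\mathcal A^\tau}\|\hat\Psi_\pi(s,b)-\Psi_\pi(s,b)\|\le C\,\Gamma\sqrt{\frac{\Gamma\iota+\bar\tau^2\log A}{m}}.$$

*(b) Suppose $\tau\ge2$ and $S\ge\bar\tau\log_2A+6$. Estimating $Q_\pi(h,\cdot)$ uniformly within $\epsilon$, or finding an $\epsilon$-maximizer of it, requires*
$$m\ge c\,\Gamma^2(\Gamma+\bar\tau^2\log A)/\epsilon^2 .$$

*(c) Under the conditions of (b), let $\phi$ be any feature map with $\|\phi(s,a^\circ)-\phi(s',a^\circ)\|\ge1$ for some $s,s'\ne h$. Estimating its Q-basis uniformly within $\epsilon$ requires $m\ge c\,\Gamma^2\bar\tau^2\log A/\epsilon^2$.*

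For the next two theorems, put
$$\mathcal E(L)=\sqrt{\frac{\Gamma^3L}{m}}+\frac{\Gamma^3L\log(2n)}{m}.$$

**Theorem 2 (Committing to $\tau$ actions).** *Let $\tau$ be finite.*

*(a) With probability at least $1-\delta$, $V_{\hat\pi_\tau}\ge V^*_\tau-C\mathcal E(\tau\log A+\iota)$ in every state.*

*(b) Suppose $4\le\tau\le\Gamma/16$ and $S\ge\tau\log_2A+6$. Finding a $\tau$-step policy $\pi$ with $V_\pi(h)\ge V_\tau^*(h)-\epsilon$ requires $m\ge c\,\Gamma^3\tau\log A/\epsilon^2$.*

**Theorem 3 (Replanning).**

*(a) For any $H\ge1$, with probability at least $1-\delta$, $V_{\hat\pi_{\rm MPC}}\ge W-C\mathcal E(\iota)-2\gamma^H\Gamma^2$ in every state.*

*(b) Suppose $2\gamma^H\Gamma\le\epsilon$ and $S\ge\Gamma\log_2A+6$. Finding an $H$-step policy $\pi$ with $V_\pi(h)\ge W(h)-\epsilon$ requires $m\ge c\,\Gamma^4\log A/\epsilon^2$.*

*(c) If $S\ge4$, finding any policy $\pi$ with $V_\pi(h)\ge W(h)-\epsilon$ requires $m\ge c\,\Gamma^3/\epsilon^2$.*

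### A.2 Deferred Proofs: Lower Bounds

#### A.2.1 The hub and the delay lines

Call $h$ the *hub*, call $a^\circ$ *waiting*, and call all other actions *letters*. Each family below is indexed by $\theta\in\{\pm1\}^d$. Its kernels differ only in the row $(h,a^\circ)$, where
$$P_\theta(h\mid h,a^\circ)=1-q,\qquad P_\theta(x_{u,\sigma}\mid h,a^\circ)=\frac{q(1+\alpha\sigma\theta_u)}{2d}\quad(u\in[d],\ \sigma=\pm1).\tag{1}$$
Here $q,\alpha\in(0,1]$, and the $x_{u,\sigma}$ are distinct states other than $h$. A move to one of them is an *exit*. This is a standard paired perturbation, as in [13]. States not mentioned in a construction are absorbing with reward zero.

Call $\theta,\theta'$ *far* if they differ in more than $d/4$ coordinates.

**Lemma 4.** *Suppose that losses $\mathcal L_\theta$ satisfy $\mathcal L_\theta(o)+\mathcal L_{\theta'}(o)>2\epsilon$ for every output $o$ and all far $\theta,\theta'$. If an algorithm achieves $\mathcal L_\theta\le\epsilon$ with probability at least $3/4$ under every $P_\theta$, then $m\ge d/(48q\alpha^2)$.*

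*Proof.* Take a maximal set of pairwise far vectors, of size $M$. Hamming balls of radius $d/4$ around them cover the cube. Hoeffding's inequality then gives $M\ge e^{d/8}$, so $M\ge2$.

The $M$ success events are disjoint. One of them, say that of $\theta$, has probability at most $1/M$ under the kernel with $\alpha=0$. The chi-square divergence of row (1) from the row with $\alpha=0$ is $q\alpha^2$. The KL divergence between the two data distributions is therefore at most $mq\alpha^2$. By data processing,
$$mq\alpha^2\ge{\rm kl}(3/4,1/M)\ge\tfrac16\log M\ge d/48 .$$
The middle inequality is a direct check for $M=2$. For $M\ge3$ it follows from ${\rm kl}(3/4,1/M)\ge\frac34\log M-0.563$. ∎

We now define the delay lines. Let $k=\lfloor\log_2(A-1)\rfloor\ge\frac12\log_2A$. Fix a surjection $a\mapsto({\rm bit}_j(a))_{j\le k}$ from the letters onto $\{\pm1\}^k$. For $\ell\ge1$, put $d=\ell k$ and write $u=(i,j)\in[\ell]\times[k]$. The transitions are:

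- Waiting leaves $x_{i,j,\sigma}$ in place.
- For $i>1$, every letter moves $x_{i,j,\sigma}$ to $x_{i-1,j,\sigma}$.
- A letter $a$ moves $x_{1,j,\sigma}$ to $\mathsf{win}$ if ${\rm bit}_j(a)=\sigma$, and to $\mathsf{lose}$ otherwise. Both states are absorbing.

Suppose that the letters played after an exit are $z_1,z_2,\dots$. The index $(i,j)$ of the exit is uniform. Given this index, absorption occurs just after $z_i$, and
$$\Pr(\mathsf{win})=\tfrac12\big(1+\alpha\,\theta_{ij}\,{\rm bit}_j(z_i)\big).\tag{2}$$

#### A.2.2 Proof of Theorem 1(b, c) and Theorem 3(b, c)

In this subsection, a letter at the hub leads to an absorbing state $\mathsf{stop}$. The reward is $1$ at $\mathsf{win}$, $-1$ at $\mathsf{lose}$, and $0$ elsewhere. The continuation policy always waits. A uniform $\epsilon$-estimate yields a $3\epsilon$-maximizer, so for Theorem 1(b) it suffices to treat maximization.

**The cubic term.** This is the usual two-point argument, as in [2]. Omit the delay lines and take $d=1$, $q=1/\Gamma$, $x_{1,+}=\mathsf{win}$ and $x_{1,-}=\mathsf{lose}$.

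Every policy has value $\theta\alpha\xi$ at $h$, where $\xi\ge0$ does not depend on $\theta$. Playing a letter at once gives $\xi=0$. Waiting forever gives $\xi=\Gamma\gamma/(1+\gamma)\ge\Gamma/3$. Both behaviors consist of a word followed by waiting.

Hence, for every policy, the shortfalls from the best word under $\theta=1$ and $\theta=-1$ sum to at least $\alpha\Gamma/3$. Lemma 4 with $\alpha=7\epsilon/\Gamma$ gives $m\ge c\Gamma^3/\epsilon^2$. This also proves Theorem 3(c).

**The term depending on $\tau$.** Use the delay lines with
$$\ell=\max\{1,\lfloor\bar\tau/50\rfloor\},\qquad q=\min\{1,4/\ell\},\qquad\alpha=16\epsilon/\Gamma .$$
Then $2\ell\le\bar\tau$ and $\bar\tau/100\le\ell\le\Gamma/50$. The construction uses $2\ell k+4\le S$ states.

Fix an infinite action sequence $b$. Let $p$ be the probability of an exit before its first letter, and let $z_i$ be its $i$-th letter, played at time $t_i$. By (2),
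$$Q_\theta(h,b)=\frac{\alpha\Gamma}{d}\sum_{i,j}\theta_{ij}\,\xi_{ij}(b),\qquad\xi_{ij}(b)=p\,\gamma^{t_i+1}{\rm bit}_j(z_i)\in[-1,1].$$
If there is no $i$-th letter, we set $\xi_{ij}=0$. Since $\xi(b)$ does not depend on $\theta$, far vectors satisfy
$$Q_\theta(h,b)+Q_{\theta'}(h,b)\le\frac{\alpha\Gamma}{d}\|\theta+\theta'\|_1\le\tfrac32\alpha\Gamma .\tag{3}$$

Let $b_\theta$ wait $\ell$ times, then play $\ell$ letters with ${\rm bit}_j(z_i)=\theta_{ij}$, and then wait forever. It is admissible because $2\ell\le\tau$. It has $p\ge1-e^{-4}$, and $\gamma^{2\ell}\ge0.96$, so
$$Q_\theta(h,b_\theta)\ge\tfrac{15}{16}\alpha\Gamma .$$
With (3), the suboptimalities of any word under far $\theta,\theta'$ sum to at least $3\alpha\Gamma/8=6\epsilon$. Lemma 4 gives
$$m\ge\frac{\ell^2k}{192\alpha^2}\ge\frac{c\,\Gamma^2\bar\tau^2\log A}{\epsilon^2}.\tag{4}$$
Choosing the harder of the two families proves Theorem 1(b).

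**Executing long plans.** Use the last family with $\tau=\infty$. The first word of an $H$-step policy has a law that does not depend on $\theta$. Replacing all later actions by waiting changes the value by at most $2\gamma^H\Gamma\le\epsilon$. Averaging (3) over the first word, the two shortfalls from $W(h)$ sum to at least $4\epsilon$. Lemma 4 gives (4) with $\bar\tau=\Gamma$, which is Theorem 3(b).

**Other feature maps.** Label the two states in Theorem 1(c) as $\mathsf{win}$ and $\mathsf{lose}$. Suppose $\theta,\theta'$ differ in a fraction $D>1/4$ of the coordinates, and run $b_\theta$ under both.

The two trajectory laws are at $\ell_1$ distance $2p\alpha D$. The first $2\ell$ steps therefore contribute at most $4\ell p\alpha D\le0.08\,p\alpha D\Gamma$ to the difference of the Q-bases. From time $2\ell$ on, the agent waits in $\mathsf{stop}$, $\mathsf{win}$ or $\mathsf{lose}$. The probabilities of $\mathsf{stop}$ agree, and by (2) those of $\mathsf{win}$ differ by $p\alpha D$.

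The Q-bases thus differ in norm by at least $(0.96-0.08)p\alpha D\Gamma>2\epsilon$. Lemma 4, with the uniform estimation error as the loss, gives (4). ∎

#### A.2.3 Proof of Theorem 2(b)

**Construction.** Use the delay lines with
$$\ell=\lfloor\tau/4\rfloor\ge\tau/8,\qquad q=\frac1{100\Gamma},\qquad\alpha=\frac{30000\,\epsilon}{\Gamma}.$$
Add a corridor $y_1,\dots,y_\ell$, two states $\mathsf{coin}_\pm$, and an absorbing state $\mathsf{dead}$. The new transitions are:

- A letter moves $h$ to $y_1$, moves $y_i$ to $y_{i+1}$ for $i<\ell$, and moves $y_\ell$ to a uniformly random coin state.
- Waiting in the corridor leads to $\mathsf{dead}$.
- At $\mathsf{coin}_\sigma$, a letter with ${\rm bit}_1(a)=\sigma$ is *correct* and leads to $h$. Every other action leads to $\mathsf{dead}$.

The reward is $1/2$ in the corridor and at $\mathsf{win}$, $-1$ at $\mathsf{dead}$, and $0$ elsewhere. There are $2\ell k+\ell+6\le S$ states.

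Call $h$ and $\mathsf{coin}_\pm$ the *base states*. At $h$, a word of length $\tau$ is *regular* if it consists of waits followed by exactly $\ell+1$ letters. It is *idle* if it consists only of waits. At a coin state, regular and idle words start with a correct letter and continue in the same way. All other words are *fatal*.

If no exit occurs, a regular word ends at a coin state and an idle word ends at $h$. A regular word contains at least $\tau-\ell-2\ge\tau/4$ waits.

Fix $\theta$ and write $V^*=V^*_\tau$. Playing regular words forever avoids $\mathsf{dead}$, so $0\le V^*\le\Gamma/2$ at base states. The same bounds hold after an exit. The *gap* of a word $b$ at $s$ is $V^*(s)-\mathcal B_bV^*(s)$.

**Step 1: fatal words.** With probability at least $1-q\tau$, there is no exit during the word's first stay at the hub. On that event, a fatal word does one of the following:

1. It leads directly to $\mathsf{dead}$, by an incorrect first action or by waiting in the corridor.
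2. It reaches a new coin before the word ends. Its next action is already fixed, and is incorrect with probability at least $1/2$.
3. It ends inside the corridor. Since $\ell<\tau$, the next word either waits in the corridor or reaches a coin before it ends.

So $\mathsf{dead}$ is reached by time $2\tau$ with probability at least $(1-q\tau)/2$, whatever the continuation. As $\gamma^{2\tau}\ge7/8$, the value is at most
$$\frac\Gamma2-\frac{3\Gamma}2\,\gamma^{2\tau}\,\frac{1-q\tau}2\le-\frac\Gamma8 .$$
Fatal words therefore have gap at least $\Gamma/8$.

**Step 2: idle words.** The two coin states have the same optimal value $v$, because a correct letter takes either one to $h$. Put
$$R=\frac12\sum_{t=\tau-\ell}^{\tau-1}\gamma^t\ge\frac\tau{18},\qquad\eta=\frac{q\tau\Gamma}2=\frac\tau{200}.$$
An exit has probability at most $q\tau$. Under a regular or idle word followed by optimal play, the conditional values with and without an exit both lie in $[0,\Gamma/2]$. Hence, at any base state $s$,
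$$|\mathcal B_bV^*(s)-R-\gamma^\tau v|\le\eta\quad(b\text{ regular}),\qquad|\mathcal B_bV^*(s)-\gamma^\tau V^*(h)|\le\eta\quad(b\text{ idle}).$$
In particular, $(1-\gamma^\tau)v\ge R-\eta$.

If a regular word is optimal at $h$, then $V^*(h)\le v+2\eta$. Otherwise an idle word is optimal, and $(1-\gamma^\tau)V^*(h)\le\eta\le R-\eta$ gives $V^*(h)\le v$. In both cases, every idle word has gap at least
$$(R+\gamma^\tau v-\eta)-(\gamma^\tau v+3\eta)=R-4\eta\ge\tau/30 .$$

**Step 3: regular words.** All regular words at a given base state have the same exit probability $p\ge q\tau/8$. They play their final letters $z_1,\dots,z_{\ell+1}$ at the same times $t_i<\tau$. By (2), $\mathcal B_bV^*(s)$ equals a term independent of these letters plus
$$\frac{p\alpha\Gamma}{4d}\sum_{i\le\ell,\;j\le k}\gamma^{t_i+1}\theta_{ij}\,{\rm bit}_j(z_i).$$
Comparing with the regular word whose bits all match $\theta$, each mismatch adds at least $p\alpha\Gamma\gamma^\tau/(2d)$ to the gap. Wherever $\theta$ and $\theta'$ differ, the word mismatches one of them. For far vectors, the two gaps therefore sum to at least
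$$p\alpha\Gamma\gamma^\tau/8\ge g:=\alpha\tau/7000 .$$
By Step 2, the same bound holds for idle words.

**Step 4: accumulation.** Fix far $\theta,\theta'$. Let $\Delta\ge0$ be the infimum, over $\tau$-step policies and base states, of the sum of the two suboptimalities.

Condition on the first word. If it is fatal, the sum is at least $\Gamma/4$. Otherwise, each suboptimality equals the gap plus $\gamma^\tau$ times the expected suboptimality of the continuation. Histories without an exit have the same probabilities under $\theta$ and $\theta'$. They have total probability at least $1-q\tau$ and end at base states. The other histories contribute nonnegative terms. Thus
$$\Delta\ge\min\{\Gamma/4,\ g+\gamma^\tau(1-q\tau)\Delta\}.$$
Since $1-\gamma^\tau(1-q\tau)\le2\tau/\Gamma$, we obtain $\Delta\ge\alpha\Gamma/14000>2\epsilon$. Lemma 4 gives
$$m\ge\frac{\ell k}{48q\alpha^2}\ge\frac{c\,\Gamma^3\tau\log A}{\epsilon^2}.\qquad∎$$

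### A.3 Deferred Proofs: Upper Bounds

If $m<8\iota$, all claimed error bounds exceed $2\Gamma$ for large $C$, and there is nothing to prove. Otherwise, Chernoff's inequality shows that, with probability at least $1-\delta$, every pair is sampled at least $m/2$ times. We condition on a list of sampled pairs with this property. The successor states remain independent. Constant multiples of $\delta$ are absorbed by changing $C$.

#### A.3.1 Three lemmas

For a distribution $p$, write ${\rm sd}_p(f)^2=p\|f-pf\|^2$. In the next two lemmas, $\hat p$ is the empirical law of independent samples $Z=(Z_1,\dots,Z_N)$ from $p$, and $u\ge1$.

**Lemma 5 (Fixed functions).** *If $f$ is Hilbert-valued and $\|f\|\le B$, then with probability at least $1-3e^{-u}$,*
$$\|(\hat p-p)f\|\le C\big({\rm sd}_{\hat p}(f)\sqrt{u/N}+Bu/N\big).$$

*Proof.* Let $x=\|(\hat p-p)f\|$. Bernstein's inequality in Hilbert space [12] states that $x\le C({\rm sd}_p(f)\sqrt{u/N}+Bu/N)$ with probability at least $1-2e^{-u}$. The scalar inequality, applied to $\|f-pf\|^2\in[0,4B^2]$, gives with probability at least $1-e^{-u}$
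$$\tfrac12{\rm sd}_p(f)^2-CB^2u/N\le\hat p\|f-pf\|^2={\rm sd}_{\hat p}(f)^2+x^2 .$$
Substitute this into the first bound. If $u/N$ is below a small constant, the term $Cx\sqrt{u/N}$ can be absorbed on the left. Otherwise use $x\le2B$. ∎

**Lemma 6 (Stable functions).** *Suppose $f_Z:\mathcal S\to[-B,B]$ changes by at most $\beta$ in supremum norm when one sample is replaced. Then with probability at least $1-Ce^{-u}$,*
$$|(\hat p-p)f_Z|\le C\big({\rm sd}_p(f_Z)\sqrt{u/N}+Bu/N+\beta u\log(2N)\big).$$

*Proof.* We use the following case of [5, Theorem 4]. Suppose that functions $g_i(Z)$ satisfy $\mathbb E[g_i\mid Z_i]=\mathbb E[g_i\mid Z_{-i}]=0$, and that $g_i$ changes by at most $\beta'$ when any $Z_j$ with $j\ne i$ is replaced. Then
$$\Big\|\sum_ig_i\Big\|_{L^k}\le12\sqrt2\,kN\beta'\lceil\log_2N\rceil\qquad(k\ge2).$$

We center as in [6]. Put $\bar f=\mathbb Ef_Z$ and $F_Z=f_Z-\bar f$. Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by an independent copy $Z_i'$, and set
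$$g_i=\mathbb E_{Z_i'}\big[F_{Z^{(i)}}(Z_i)-pF_{Z^{(i)}}\big].$$
Averaging over $Z_i$ gives zero. Averaging over $Z_{-i}$ also gives zero, because $\mathbb EF_Z=0$ pointwise. We may take $\beta'=2\beta$, and $|N(\hat p-p)F_Z-\sum_ig_i|\le2N\beta$. Markov's inequality with $k=\max\{2,u\}$ now gives
$$|(\hat p-p)F_Z|\le C\beta u\log(2N)$$
with probability at least $1-e^{-u}$.

By the Efron–Stein inequality, $\mathbb E\|F_Z\|^2_{L^2(p)}\le N\beta^2$. McDiarmid's inequality then gives $\|F_Z\|_{L^2(p)}\le C\beta\sqrt{Nu}$ with probability at least $1-e^{-u}$. On this event, ${\rm sd}_p(\bar f)\le{\rm sd}_p(f_Z)+C\beta\sqrt{Nu}$. Applying Bernstein's inequality to the fixed function $\bar f$ finishes the proof. ∎

**Lemma 7 (Self-bounding variance).** *Let $X_t$ be an adapted Hilbert-valued process with $\|X_t\|\le B$, and put $\nu_t^2=\mathbb E_t\|X_{t+1}-\mathbb E_tX_{t+1}\|^2$. Let $1\ge w_0\ge w_1\ge\dots\ge0$ have finite sum $T$. If $\lambda,\zeta,\Delta\in[0,\infty)$ satisfy*
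$$\sum_tw_t\,\mathbb E\|\mathbb E_tX_{t+1}-X_t\|\le8B+2\Delta,\qquad\Delta\le\sum_tw_t(\lambda\,\mathbb E\nu_t+\zeta),$$
*then $\Delta\le C(\lambda B\sqrt T+\lambda^2BT+\zeta T)$.*

*Proof.* We have
$$\nu_t^2\le\mathbb E_t\|X_{t+1}\|^2-\|X_t\|^2+2B\|\mathbb E_tX_{t+1}-X_t\| .$$
Take expectations and sum with weights $w_t$. By summation by parts, the first two terms contribute at most $B^2$. Hence $\sum_tw_t\mathbb E\nu_t^2\le17B^2+4B\Delta$. By Cauchy–Schwarz,
$$\Delta\le\lambda\sqrt{T(17B^2+4B\Delta)}+\zeta T\le\lambda B\sqrt{17T}+\tfrac12\Delta+2\lambda^2BT+\zeta T .\qquad∎$$

#### A.3.2 Proof of Theorem 1(a)

**A finite-horizon bound.** Fix a finite family $\Pi$ of sequences $(\pi_0,\dots,\pi_{T-1})$ of Markov decision rules. Fix weights $\omega_t\ge0$ and a terminal function $g$ with $\sum_t\omega_t+\max_s\|g(s)\|\le B$. Let $F$ be the expectation of $\sum_{t<T}\omega_t\phi(s_t,a_t)+g(s_T)$. We claim that, with probability at least $1-\delta'$, for all initial states and all members of $\Pi$,
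$$\|\hat F-F\|\le CB\sqrt{Tu/m},\qquad u=\log(3T|\Pi|SA/\delta').\tag{5}$$

Let $f_t(s)$ be the expected remaining sum from state $s$ at time $t$, under the true kernel. There are at most $T|\Pi|$ such functions with $t\ge1$, and none depends on the data. Apply Lemma 5 to each of them at each pair.

Now hold the data fixed, run a member of $\Pi$ under $\hat P$, and put $X_t=f_t(s_t)$. Conditionally on the history up to $s_t$,
$$\mathbb E_tX_{t+1}-X_t=e_t-\omega_t\mathbb E_t\phi(s_t,a_t),\qquad e_t=\sum_a\pi_t(a\mid s_t)(\hat P-P)_{s_t,a}f_{t+1}.$$
Summing gives $\hat F-F=\sum_t\mathbb Ee_t$. By Jensen's inequality and the law of total variance, $\|e_t\|\le C\nu_t\sqrt{u/m}+CBu/m$.

Lemma 7 applies with $w_t=\mathbf 1[t<T]$ and $\Delta=\sum_t\mathbb E\|e_t\|$. It gives $\|\hat F-F\|\le CB(x+x^2)$, where $x=\sqrt{Tu/m}$. Since also $\|\hat F-F\|\le2B$, (5) follows.

**A few policies.** Put $G=\lceil\Gamma\rceil$ and split time into windows $I_j=[(j-1)G,jG)$ for $j\ge1$. The total discount from the start of $I_j$ onward is at most $B_j=e^{1-j}\Gamma$.

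Consider any fixed family of at most $S$ infinite sequences of decision rules. Apply (5) to window $j$ with $T=jG$, $\omega_t=\gamma^t\mathbf 1[t\in I_j]$, $g=0$ and $\delta'=2^{-j}\delta$. Here $u\le Cj\iota$. Summing over $j$, all discounted values of the family are estimated within
$$C\sqrt{\Gamma^3\iota/m}\tag{6}$$
with probability at least $1-\delta$.

**All words.** For finite $\tau$, replace the estimated vector-valued value function of $\pi$ at the end of the word by the true one. By (6), this changes $\hat\Psi_\pi$ by at most $C\sqrt{\Gamma^3\iota/m}$.

Split the remaining sum into the nonempty windows $I_j\cap[0,\tau)$. If $\tau$ is finite, attach the discounted terminal value to the last window. For window $j$, apply (5) with
$$T=\min\{\tau,jG\}\le2j\bar\tau,\qquad\Pi=\mathcal A^T,\qquad B=B_j,\qquad\delta'=2^{-j}\delta .$$
Now $u\le Cj(\bar\tau\log A+\iota)$, so the errors sum to at most
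$$C\sum_{j\ge1}je^{-j}\,\Gamma\sqrt{\bar\tau(\bar\tau\log A+\iota)/m}.$$
Since $\bar\tau\le\Gamma$, this proves the bound. ∎

#### A.3.3 Proof of Theorem 2(a) and Theorem 3(a)

The next lemma moves a one-sided Bellman inequality from one kernel to another. It is deterministic, so $U$ and $\pi$ may depend on the data.

**Lemma 8.** *Let $P',P''$ be kernels, and let $\mathcal B'$ denote the operators of $P'$. Let $\|U\|_\infty\le\Gamma$, $\eta\ge0$ and $\pi:\mathcal S\to\mathcal A^\tau$ satisfy $U(s)\le\mathcal B'_{\pi(s)}U(s)+\eta$ for all $s$. Suppose that every $f=\mathcal B'_bU$ with $0\le|b|<\tau$ satisfies*
$$|(P''-P')_{s,a}f|\le\lambda\,{\rm sd}_{P''_{s,a}}(f)+\zeta\qquad\text{for all }(s,a).$$
*Then the value $V''_\pi$ under $P''$ satisfies*
$$V''_\pi\ge U-\eta\Gamma-C(\lambda\Gamma^{3/2}+\lambda^2\Gamma^2+\zeta\Gamma).$$

*Proof.* We may assume $\eta\le2$, since otherwise the claim is trivial. Run $\pi$ under $P''$. Let $b^t$ be the unexecuted part of the current word at time $t$, taken to be empty when $\tau$ divides $t$. Put $f_t=\mathcal B'_{b^t}U$ and $X_t=f_t(s_t)$. Then $|X_t|\le\Gamma$, and $f_{t+1}$ is known at time $t$. Define
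$$\kappa_t=\mathcal B'_{a_t}f_{t+1}(s_t)-X_t,\qquad e_t=\gamma(P''-P')_{s_t,a_t}f_{t+1},\qquad\Delta=\sum_t\gamma^t\mathbb E|e_t| .$$
We have $\kappa_t=0$ inside a word and $\kappa_t\ge-\eta$ at its start. Moreover,
$$r(s_t,a_t)+\gamma\mathbb E_tX_{t+1}-X_t=\kappa_t+e_t.\tag{7}$$
Discounting and summing gives
$$V''_\pi(s_0)-U(s_0)=\sum_t\gamma^t\mathbb E(\kappa_t+e_t)\ge-\eta\Gamma-\Delta .$$

It remains to bound $\Delta$. The same identity gives $\sum_t\gamma^t\mathbb E\kappa_t\le2\Gamma+\Delta$. Since $|\kappa_t|\le\kappa_t+2\eta$, it follows that $\sum_t\gamma^t\mathbb E|\kappa_t|\le6\Gamma+\Delta$. By (7), $|\mathbb E_tX_{t+1}-X_t|\le|\kappa_t|+|e_t|+2$. Hence
$$\sum_t\gamma^t\mathbb E|\mathbb E_tX_{t+1}-X_t|\le8\Gamma+2\Delta .$$
By hypothesis, $|e_t|\le\lambda\nu_t+\zeta$. Lemma 7 with $w_t=\gamma^t$ and $B=T=\Gamma$ completes the proof. ∎

**Stability of planned values.** Fix a pair with $N$ samples, and condition on the samples at all other pairs. Replacing one successor changes its empirical row by at most $2/N$ in $\ell_1$. Put $\beta=2\Gamma^2/N$.

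Suppose two functions are bounded by $\Gamma$ and are within $\beta$ of each other. Apply $\hat{\mathcal B}_a$ to the first and the perturbed operator to the second. The results are bounded by $\Gamma$ and differ by at most
$$\gamma\beta+2\Gamma/N=\beta .$$
Pointwise maxima and limits preserve this property. Both $\hat V^*_\tau$ and $\hat W=\lim_H\max_{b\in\mathcal A^H}\hat{\mathcal B}_b0$ are obtained from $0$ by these operations. Therefore $\hat W$ and every $\hat{\mathcal B}_b\hat V^*_\tau$ satisfy the hypothesis of Lemma 6.

**Proof of Theorem 2(a).** Put $L=\tau\log A+\iota$. There are at most $A^\tau$ words of length less than $\tau$. By Lemma 6 and a union bound, with probability at least $1-\delta$, Lemma 8 applies with
$$P'=\hat P,\quad P''=P,\quad U=\hat V_\tau^*,\quad\pi=\hat\pi_\tau,\quad\eta=0,$$
and with $\lambda=C\sqrt{L/m}$ and $\zeta=C\Gamma^2L\log(2n)/m$. It gives $V_{\hat\pi_\tau}\ge\hat V^*_\tau-C\mathcal E(L)$.

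Next take $P'=P$, $P''=\hat P$, $U=V^*_\tau$ and its greedy policy $\pi^*$. The functions $\mathcal B_bV^*_\tau$ do not depend on the data, so Lemma 5 and a union bound supply the hypothesis of Lemma 8. Thus
$$\hat V^*_\tau\ge\hat V_{\pi^*}\ge V^*_\tau-C\mathcal E(L).$$
Combining the two inequalities proves the claim. ∎

**Proof of Theorem 3(a).** Let $b$ be the maximizer of $\hat Q^H(s,\cdot)$ used by the controller, and let $\tilde b$ be any infinite extension of it. Then
$$\hat W(s)\le\hat Q^H(s,b)+\gamma^H\Gamma\le\hat Q(s,\tilde b)+2\gamma^H\Gamma\le\hat{\mathcal B}_{b_0}\hat W(s)+2\gamma^H\Gamma .$$
Apply Lemma 8 with $\tau=1$, $P'=\hat P$, $P''=P$, $U=\hat W$ and $\eta=2\gamma^H\Gamma$. Its hypothesis involves only the single function $\hat W$, so Lemma 6 needs a union bound over pairs but not over plans. We obtain
$$V_{\hat\pi_{\rm MPC}}\ge\hat W-C\mathcal E(\iota)-2\gamma^H\Gamma^2 .$$

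Finally, fix for each state an optimal infinite sequence under the true kernel. Such a sequence exists by compactness. Applying (6) to these $S$ sequences with $\phi=r$ gives $\hat W\ge W-C\sqrt{\Gamma^3\iota/m}$, which completes the proof. ∎
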